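# Predicting Data Contributions in Collaborative Learning: A Dichotomy for Optimality Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning platform would like to know in advance what data its participants will collect. In the experiment design game of Huang, Karimireddy and Jordan, each participant chooses her own experiments and applies an optimality criterion to the pooled estimate on her own subpopulation. We ask for which criteria the outcome of this game can be predicted. We answer for all monotone concave criteria that satisfy mild conditions, with no smoothness assumed. Under the D-criterion the equilibrium information matrix is unique, it solves a convex program, and its determinant never falls when a participant joins. Every other criterion, however close to D, can simulate public goods games on arbitrary directed networks. As a result there can be exponentially many equilibria, one newcomer with one experiment can lower the total information by an amount linear in the dimension, and finding an $\epsilon$-equilibrium is PPAD-hard for a constant $\epsilon$.

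## 1 Introduction

When data are pooled, what one participant collects changes what the others find worth collecting. Consider hospitals that jointly fit a dose-response model. Each can enroll only its own patient groups and cares only about accuracy on those groups. If one hospital enlarges its trial, a second may shrink its own, and a third may then have to fill the gap. The coordinator needs to know where these adjustments end.

Huang, Karimireddy and Jordan [10] model this as a linear experiment design game among agents who share a model through a principal. With equal costs, they show that agents who use the D-criterion produce a globally optimal design, and that agents who use the A-, E-, V- or G-criterion need not. A suboptimal outcome could still be unique and easy to anticipate, in which case the principal could plan around it. This leads to our first question.

<p align="center"><i>For which criteria do the design spaces and costs determine the outcome, and can the principal compute it?</i></p>

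The second question concerns recruitment. A new agent brings new experiments, but she also gives the incumbents a reason to collect less.

<p align="center"><i>Is it always safe for the principal to admit one more agent?</i></p>

The two questions have the same answer. Our contributions are the following.

- We prove a dichotomy for a class that contains the standard criteria. The D-criterion gives a unique equilibrium information matrix, safe entry and a convex program. Every other criterion loses uniqueness and safe entry, each by a margin linear in the dimension, and makes approximate equilibrium PPAD-hard (Propositions 3.1 and 3.2).
- We identify the cause. Under any criterion other than D, an agent can transmit influence in one direction only. Such agents can be combined to simulate any directed network (Proposition 4.4).
- We show that the information-maximizing mechanism of [10] extends to every criterion and restores all three properties (Proposition 5.1).

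**Related work.** The closest work is [10], which builds on the accuracy-shaping mechanisms of [11]. The positive half of our dichotomy is a short extension of its Proposition 4.2. The negative half is our main result. In the regression games of [8, 18], all agents bear the same estimation cost, so there is a convex potential whatever the criterion. Our results show how this changes when agents care about different subspaces. Blum et al. [3] study equilibria of federated learning with accuracy targets, and give a convex program for symmetric positive semidefinite linear utilities.

The network games that we simulate come from [4, 5], where multiple equilibria and indirect crowding out are central themes. Papadimitriou and Peng [14] prove PPAD-hardness for divisible goods on directed networks at inverse-polynomial accuracy. Constant-accuracy hardness for related games follows from the Pure-Circuit problem [6, 7], and the last step of our reduction follows that pattern. Akrami and Chaudhury [1] reduce from directed public goods to fair data exchange, by encoding the network in a specially built utility. Here the criterion is given, and every agent receives the same symmetric information matrix. The difficulty is to obtain directed influence from the geometry of the experiments alone.

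**Notations.** We write $(x)_+=\max\{x,0\}$ and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The positive definite $r\times r$ matrices form the cone $\mathbb S^r_{++}$, and $\preceq$ is the Loewner order. The matrix norm $\|\cdot\|$ is the largest absolute row sum. Standard basis vectors are denoted $e_a$. In proofs, $C$ is a positive constant that may change from line to line.

## 2 Federated Experiment Design

### 2.1 Local information and agent utility

We use the model of [10]. An experiment $x\in\mathbb R^d\setminus\{0\}$ returns $\theta^\top x$ plus noise of unit variance. Agent $k$ has a finite design space $\mathcal X_k=\{x_i\}_{i\in G_k}$ and pays $c^{(k)}>0$ per sample. Her *rank* $r_k$ is the dimension of $\mathrm{span}(\mathcal X_k)$, and the columns of $A^{(k)}$ are an orthonormal basis of that span. The design spaces together span $\mathbb R^d$.

Agent $k$ chooses the real sample sizes $w_{G_k}\ge0$. The information matrix is $M(w)=\sum_i w_ix_ix_i^\top$, and the *total information* is $\log\det M(w)$.

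For $M\succeq0$ and $A$ of full column rank, define the symmetric matrix $S_A(M)$ by
$$z^\top S_A(M)\,z=\min\{v^\top Mv:\ A^\top v=z\}.$$
This is the usual information matrix for $A^\top\theta$ [15]. It equals $(A^\top M^{-1}A)^{-1}$ when $M\succ0$, and it is singular when the range of $M$ does not contain that of $A$. By its definition, $S_A$ is concave, nondecreasing and positively homogeneous, and
$$S_A(M+ANA^\top)=S_A(M)+N,\qquad S_{AA'}(M)=S_{A'}(S_A(M)).\tag{1}$$
The *local information matrix* of agent $k$ is $M^{(k)}(w)=S_{A^{(k)}}(M(w))$. Under standard federated learning, her utility is
$$u^{(k)}(w)=f_{r_k}\big(M^{(k)}(w)\big)-c^{(k)}\sum_{i\in G_k}w_i .$$

### 2.2 Optimality criteria

**Definition 2.1 (Criterion).** A criterion is a family of functions $f_r:\mathbb S^r_{++}\to\mathbb R$, $r\ge1$, such that:

- **(C1)** each $f_r$ is concave and nondecreasing, and $f_1$ is strictly concave;
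- **(C2)** $f_r(\lambda I)/\lambda\to0$ as $\lambda\to\infty$;
- **(C3)** $f_r(L)\to-\infty$ as $L$ tends to a singular matrix, where we set $f_r=-\infty$.

It is *of D-type* if $f_r=\alpha_r\log\det+\beta_r$ with $\alpha_r>0$ for every $r\ge2$.

Examples are the D-criterion $\log\det L$, the A-criterion $-\mathrm{tr}\,L^{-1}$ and the E-criterion $-\lambda_{\max}(L^{-1})$. The V- and G-criteria are minus the mean and minus the maximum of the prediction variance over $\mathcal X_k$. They depend on the design space, but satisfy (C1)–(C3) for each fixed agent. We count them as two further criteria, neither of D-type.

### 2.3 Equilibria

A profile $w$ is an *$\epsilon$-equilibrium* if no agent can gain more than $\epsilon$ by changing her own sample sizes. It is an *equilibrium* if this holds with $\epsilon=0$. Each agent can secure a finite utility alone, so $M(w)\succ0$ at every $\epsilon$-equilibrium.

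**Proposition 2.2 (Existence).** *Under every criterion, every instance has an equilibrium.*

All proofs are in Appendix A.

## 3 Uniqueness, Entry and Complexity in Standard Federated Learning

### 3.1 The D-criterion

**Proposition 3.1 (Predictability).** *Suppose that the criterion is of D-type, or that all agents have rank one. There are numbers $\tau_i>0$, each depending only on the agent who holds $x_i$, such that the equilibria are exactly the maximizers of the concave function*
$$\Phi(w)=\log\det M(w)-\sum_i\tau_iw_i .$$
*All equilibria have the same information matrix, and admitting another agent never lowers the total information. Under the D-criterion itself, $\tau_i=c^{(k)}$ for $i\in G_k$, and every $\epsilon$-maximizer of $\Phi$ is an $\epsilon$-equilibrium.*

Maximizing $\Phi$ is the D-optimal design problem for the vectors $x_i/\sqrt{\tau_i}$, which can be approximated in polynomial time [12].

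### 3.2 All other criteria

A small example shows what can go wrong.

**Example (Two equilibria in the plane).** Let three agents use the A-criterion. Fix $a\ge2$ and put $y=(a,1)^\top$ and $z=(3a,-1)^\top$. For a sufficiently small $\lambda>0$, take
$$\mathcal X_1=\{e_1,\lambda e_2\},\quad \mathcal X_2=\{y\},\quad \mathcal X_3=\{z\},\qquad c^{(1)}=\frac{1+a^2}{144a^6},\quad c^{(2)}=\frac1{9|y|^2},\quad c^{(3)}=\frac1{|z|^2}.$$
Write $\Sigma=M^{-1}$. Agent 1 has marginal value $|\Sigma x|^2$ for her experiment $x$. Agents 2 and 3 sample until $y^\top\Sigma y\le1/3$ and $z^\top\Sigma z\le1$, respectively.

- At $w=(0,0,3,1)$ we have $M=\mathrm{diag}(12a^2,4)$. Both variance bounds are tight, and $|\Sigma e_1|^2<c^{(1)}$.
- At $w=(12a^3,0,3,0)$ we have $\Sigma e_1=(1,-a)^\top/(12a^3)$, so $|\Sigma e_1|^2=c^{(1)}$. Also $y^\top\Sigma y=\frac13$ and $z^\top\Sigma z=\frac4{3a}+\frac13\le1$.

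Both profiles are equilibria. Their determinants are $48a^2$ and $36a^3$, so the gap in total information is unbounded as $a$ grows.

Our main result shows that each conclusion of Proposition 3.1 fails under every criterion that is not of D-type.

**Proposition 3.2 (Dichotomy).** *Suppose that the criterion is not of D-type, and let $r\ge2$ be a rank at which it fails to be so, with $r=2$ for V and G. There are constants $\kappa,\epsilon>0$, depending only on the criterion, for which the following hold. In all the instances, each agent has either one experiment or $r$ experiments.*

1. *For arbitrarily large $d$, some instance has at least $2^{\kappa d}$ distinct equilibrium information matrices. Two of them differ in total information by at least $\kappa d$.*
2. *For arbitrarily large $d$, there are an instance and a newcomer with one experiment such that every equilibrium after her entry has total information at least $\kappa d$ below every equilibrium before it.*
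3. *Finding an $\epsilon$-equilibrium is PPAD-hard, even when all coordinates and costs come from a fixed finite set of reals that depends only on the criterion.*

A loss of $\kappa d$ multiplies $(\det M)^{1/d}$ by $e^{-\kappa}$. One newcomer can therefore do as much damage as discarding a constant fraction of the data of an arbitrarily large federation. For the A-, E-, V- and G-criteria, agents of rank at most two suffice. By Proposition 3.1, this rank cannot be lowered. In part 3 an instance is a string over a finite alphabet, so the criterion need not be computable.

**Remark 3.3 (Closeness to D does not help).** The proposition applies to the Kiefer criteria $(r-\mathrm{tr}\,L^{-s})/s$ for every $s>0$, although they converge to $\log\det L$ as $s\to0$. It also applies to $-1/\det L$, which ranks information matrices exactly as the D-criterion does.

**Remark 3.4 (Equal costs).** Cost heterogeneity plays no role. Multiplying an agent's experiments by $\lambda$ and her cost by $\lambda^2$ only changes the unit in which her samples are counted. For V and G one multiplies the cost by $\lambda^4$, which also scales her utility by $\lambda^2$. All costs can thus be made equal.

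## 4 Simulating Directed Networks

### 4.1 The response of a single agent

An agent with one experiment $v$ behaves in the same way under every criterion. She samples until $v^\top M^{-1}v$ falls to a threshold $\tau$, and takes no samples if it is already lower. Every $\tau>0$ arises from a suitable cost (Lemma B.2). We call her the *threshold agent* $(v,\tau)$.

Criteria begin to differ at rank $r\ge2$. Fix a unit vector $x\in\mathbb R^r$, and describe $L\in\mathbb S^r_{++}$ by the coordinates
$$\xi=L-(x^\top Lx)\,xx^\top,\qquad \ell=1/(x^\top L^{-1}x).$$
Taking $w$ more samples of $x$ adds $w$ to the precision $\ell$ and leaves $\xi$ unchanged. At cost $c$, the agent's *target precision* is the set
$$T_x(c,\xi)=\arg\max_{\ell>0}\ \{f_r(\xi,\ell)-c\ell\}.$$
For $\log\det$ the target is $1/c$, whatever $\xi$ may be. The next result shows that every other function has a target that moves to first order.

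**Proposition 4.1 (Moving targets).** *Let $r\ge2$, and suppose that $f_r$ is not of the form $\alpha\log\det+\beta$. Then there are $x,c,\xi_0,\ell_0$ and a nonzero linear functional $\Lambda$ such that $T_x(c,\xi_0)=\{\ell_0\}$ and*
$$\sup_{\ell\in T_x(c,\xi)}|\ell-\ell_0-\Lambda(\xi-\xi_0)|=o(\|\xi-\xi_0\|).$$

We turn this into a building block. Consider an agent in $\mathbb R^p$ who receives outside information $E\succeq0$ and supplies $R=\sum_iw_ix_ix_i^\top$. Write $\sigma_{ab}$ for the entries of $(E+R)^{-1}$. An invertible change of coordinates, applied to the experiments and to the matrices $A^{(k)}$, preserves all utilities and shifts the total information by a constant. We may therefore compute in any basis.

**Definition 4.2 (Relay).** Put $E_0=I-e_1e_1^\top$. An agent in $\mathbb R^p$ is a *relay* if, in some linear coordinates, her span contains $e_1$ and the following hold.

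- **(R1)** Let $E=\mathrm{diag}(0,m_2,\dots,m_p)\succeq0$, and let $R$ be a best response with $E+R\succ0$. Suppose that $\sigma_{aa}\le1$ for all $a\ge2$, with equality whenever $m_a>0$. Then $E=E_0$ and $R=e_1e_1^\top$.
- **(R2)** There is a symmetric matrix $H$, with $H_{11}=0$ and $h:=H_{2b}>0$ for some $b\ne2$, such that for $E\succeq0$ near $E_0$ every best response is a multiple of $e_1e_1^\top$ and gives
$$\sigma_{11}=1-\langle H,E-E_0\rangle+o(\|E-E_0\|).$$

The condition $H_{2b}>0$ says that a change in the entry $E_{2b}$ moves the variance along $e_1$. The condition $H_{11}=0$ is the complete crowding out familiar from public goods [2]: outside samples of $e_1$ merely replace the relay's own. Influence therefore passes through a relay in one direction only.

**Proposition 4.3 (Existence of relays).** *Under the assumptions of Proposition 3.2, there is a relay with $r$ experiments and $p\le r+1$.*

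### 4.2 From relays to networks

A *network* is a matrix $\Gamma\in\mathbb R_+^{m\times m}$ with zero diagonal. The entry $\Gamma_{jl}$ is the weight of the arc $l\to j$, and $N_j=\{l:\Gamma_{jl}>0\}$. The equilibria of the public goods game on $\Gamma$ are the effort vectors $t$ with $t_j=(1-(\Gamma t)_j)_+$ for all $j$ [4, 5, 14]. We call $\Gamma$ *sparse* if:

- its entries lie in $\{0,3,9\}$;
- each row and column has at most two nonzero entries;
- any two of the sets $\{j\}\cup N_j$ share at most one element.

Fix a relay, with its $p$, $b$ and $h$, and let $\delta>0$. Split $\mathbb R^{pm}$ into $m$ blocks, where block $j$ has basis $e^j_1,\dots,e^j_p$ in the coordinates of Definition 4.2. For each node $j$ we introduce:

- a copy of the relay in block $j$;
- the threshold agents $(e^j_a,1)$ for $2\le a\le p$, called *anchors*;
- a group $P_j$ of threshold agents $(v_{j,s},\tau_j)$, one for each $s\in\{\pm1\}^{N_j}$, where
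$$v_{j,s}=e^j_2+\delta e^j_b+\sum_{l\in N_j}s_l\sqrt{\delta\,\Gamma_{jl}/h}\;e^l_1,\qquad \tau_j=1+\frac\delta h\sum_l\Gamma_{jl}.$$

For $J\subseteq[m]$, let $\mathcal I_J$ be the instance with all relays, all anchors and the groups $P_j$ for $j\in J$. Let $t_j$ be twice the total number of samples taken by $P_j$, with $t_j=0$ for $j\notin J$.

**Proposition 4.4 (Simulation).** *For every network $\Gamma$ and every $\gamma>0$, there are $\delta,\epsilon>0$ such that every $\epsilon$-equilibrium of every $\mathcal I_J$ has the following properties.*

- *(a) For $j\in J$, we have $|t_j-(1-(\Gamma t)_j)_+|\le\gamma$.*
- *(b) If $j\notin J$ and $(\Gamma t)_j\ge1+\gamma$, then taking no samples would be a best response for each agent of $P_j$.*
- *(c) In the coordinates above, $\big|\log\det M-h\delta\sum_jt_j\big|\le\gamma h\delta m$.*

*For a given $\gamma$, one pair $(\delta,\epsilon)$ serves all sparse networks, of every size.*

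When $P_j$ samples, it displaces the anchor at $e^j_2$ and creates a small $(2,b)$ entry in block $j$. The relay responds by lowering the variance along $e^j_1$, which lets the groups downstream of $j$ free-ride. Those groups also add information along $e^j_1$, but the relay absorbs it. The signs $s$ cancel the correlations between blocks.

## 5 Information Maximization under Any Criterion

The failures above belong to unconditional sharing. A principal who knows the instance can remove them by adapting the mechanism of [10, Proposition 5.3].

Let $v^{(k)}_*$ be the best utility that agent $k$ can obtain alone. Let $w_{\max}$ solve the convex program
$$\max_{w\ge0}\ \log\det M(w)\quad\text{subject to}\quad u^{(k)}(w)\ge v^{(k)}_*\ \text{ for all }k.\tag{2}$$
The principal gives agent $k$ a model trained on $\rho_kw$, where $\rho_k\in(0,1]$ is chosen to make her utility equal to
$$u^{(k)}(w)-2c^{(k)}\sum_{i\in G_k}(w_{\max,i}-w_i)_+ .$$
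Such a $\rho_k$ exists by continuity and (C3).

**Proposition 5.1 (Restoring predictability).** *Under every criterion, $w_{\max}$ is the unique equilibrium of this mechanism. The value of (2) never falls when an agent is admitted.*

## 6 Conclusions

Among the criteria of Section 2.2, only those of D-type guarantee a unique outcome or safe entry. Unless PPAD has polynomial-time algorithms, no other criterion allows efficient computation of equilibria either. In particular, a principal whose agents care about mean squared error cannot count on any of these properties under unconditional sharing.

These are worst-case results for linear costs. The constants $\kappa$ and $\epsilon$ depend on the criterion, and we have not estimated them. We prove PPAD-hardness only, since membership in PPAD would need computational assumptions on the criterion. It would be useful to find conditions on the overlaps between subpopulations under which the A- or V-criterion becomes predictable.

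## A Omitted Proofs

### A.1 Proof of Proposition 2.2

Restrict every $w_i$ to $[1/q,q]$, for an integer $q\ge1$. The utilities are then continuous, and concave in each agent's own variables, so the restricted game has an equilibrium [17].

Each agent may take one sample of each of her experiments, which guarantees a utility of at least $-C$, independently of $q$. By Lemma B.1, the restricted equilibria have a limit point $w$ as $q\to\infty$, with $M(w)\succ0$. By continuity, no deviation from $w$ with positive entries is profitable. Adding $s$ to every entry of a deviation lowers its utility by at most $O(s)$, so no deviation at all is profitable. ∎

### A.2 Proof of Proposition 3.1

Let $M=M(w)\succ0$. We claim that agent $k$ is best responding if and only if
$$x_i^\top M^{-1}x_i\le\tau_i\ \text{ for all }i\in G_k,\quad\text{with equality when }w_i>0.\tag{3}$$
By (1), for $i\in G_k$,
$$\partial_{w_i}\log\det M^{(k)}=x_i^\top M^{-1}x_i=\partial_{w_i}\log\det M.\tag{4}$$
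For $r_k\ge2$ the claim follows by concavity, with $\tau_i=c^{(k)}/\alpha_{r_k}$.

For $r_k=1$, let $\lambda$ be the length of her longest experiment, and let $\ell^*$ be the unique maximizer of $f_1(\ell)-c^{(k)}\ell/\lambda^2$. Her best responses use only longest experiments, and raise $M^{(k)}$ to $\ell^*$ if it would otherwise be smaller. This is (3) with $\tau_i=\lambda^2/\ell^*$.

Taken over all agents, the conditions (3) are the optimality conditions of $\Phi$. Strict concavity of $\log\det$ makes $M$ unique. They also give $\sum_i\tau_iw_i=\mathrm{tr}(M^{-1}M)=d$. The total information is therefore $d+\max\Phi$, which cannot fall when variables are added.

Finally, a unilateral deviation with finite utility keeps $M$ nonsingular. Indeed, a null vector would have to be orthogonal to $\mathcal X_k$, and so would have been a null vector already. Under the D-criterion, (4) then shows that the deviation changes $u^{(k)}$ and $\Phi$ by the same amount. ∎

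### A.3 Proof of Proposition 3.2

Take a relay from Proposition 4.3, and apply Proposition 4.4 with $\gamma=1/100$.

**Part 1.** Let $m=3$ and $\Gamma_{12}=\Gamma_{13}=\Gamma_{21}=\Gamma_{31}=3$, with all other entries zero. For $J=\{1\}$ and for $J=\{2,3\}$, take an equilibrium of $\mathcal I_J$. By (a), $|t_j-1|\le\gamma$ for $j\in J$. By (b), each profile, extended by zeros, is an equilibrium of $\mathcal I_{\{1,2,3\}}$. By (c), the two values of the total information differ by at least $(1-9\gamma)h\delta$.

Place $q$ copies of this instance in orthogonal subspaces, so that $d=3pq$. The copies do not interact. We obtain $2^q$ equilibrium information matrices and a gap of at least $qh\delta/2$.

**Part 2.** Take the complete binary tree with levels $0,\dots,2q-1$, and direct arcs of weight $3$ away from the root. This network is sparse. It has $m=4^q-1$ nodes, of which $2m/3$ lie on odd levels. The root has no in-neighbors, so its group is a single agent with one experiment. She is the newcomer.

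Call a node *on* if $1-4\gamma\le t_j\le1+\gamma$, and *off* if $t_j\le\gamma$. By (a), the children of an off node are on, and the children of an on node are off. Before entry the root is off, so $\sum_jt_j\ge0.64\,m$. After entry the root is on, so $\sum_jt_j\le0.35\,m$. By (c), the total information falls by at least $h\delta m/4$. Here $d=pm$, and $\delta$ does not depend on $q$.

**Part 3.** Take a Pure-Circuit instance as in Theorem B.5. Build a network on its nodes by adding the following paths, each with fresh interior nodes.

- For a NOT or NOR gate, join each input to the output by a path of three arcs of weight $3$.
- For a PURIFY gate with input $x$ and outputs $y,z$, add $x\to x'\to y$ with weights $3,3$ and $x\to x''\to z$ with weights $9,3$.

All in-degrees and out-degrees are at most two, and there are no 2-cycles. When a node has two in-neighbors, both are fresh and have no other outgoing arc. The network is therefore sparse. Thus $\delta$ and $\epsilon$ are constants, the instance $\mathcal I_{[m]}$ uses a fixed finite set of numbers, and it can be written down in polynomial time.

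Given an $\epsilon$-equilibrium, assign node $j$ the value $0$ if $t_j\le\gamma$, the value $1$ if $t_j\ge1/2$, and $\bot$ otherwise. By (a), a node whose in-neighbors all have value $0$ has $t_j\ge1-19\gamma$, and so has value $1$. A node with an in-neighbor of value $1$ has value $0$. This verifies the NOT and NOR gates, and the PURIFY gates with input $0$ or $1$.

Consider a PURIFY gate with an arbitrary input. If $t_x\ge1/9$, then $x''$ has value $0$, so $z$ has value $1$. Otherwise $t_{x'}\ge2/3-\gamma$, so $y$ has value $0$. The assignment thus solves the circuit. ∎

### A.4 Proof of Proposition 4.1

Write $f=f_r$ and suppose that the conclusion fails. We show that $f=\alpha\log\det+\beta$.

**Step 1: the target is differentiable almost everywhere.** Fix $x$. In an orthonormal basis starting with $x$,
$$\xi=\begin{pmatrix}0&\zeta^\top\\ \zeta&Q\end{pmatrix},$$
and $\xi$ ranges over the open convex set $U=\{Q\succ0\}$. Put $q(\xi)=\zeta^\top Q^{-1}\zeta$. The matrix $\xi+\omega xx^\top$ is positive definite exactly when $\omega>q(\xi)$, and then $\ell=\omega-q(\xi)$. On $(0,\infty)\times U$ define
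$$g(c,\xi)=\max_{\omega>q(\xi)}\ \{f(\xi+\omega xx^\top)-c\omega\}.$$
The maximum is attained, by (C2) and (C3). The function $g$ is convex in $c$ and concave in $\xi$, and hence locally Lipschitz [16, Theorem 35.1]. By conjugate duality, the set of maximizers is
$$-\partial_cg(c,\xi)=T_x(c,\xi)+q(\xi).$$
Adding the four subgradient inequalities at two points shows that $(c,\xi)\mapsto\partial_cg\times(-\partial_\xi g)$ is a monotone operator. By Theorem B.4, $T_x$ is single-valued and differentiable almost everywhere, in the sense required by the proposition. Since the conclusion fails, its derivative in $\xi$ vanishes almost everywhere.

**Step 2: the derivative has no singular part.** We must exclude a target that moves like the Cantor function. Let $t$ be a linear coordinate of $\xi$, and let $G$ be a mollification of $g$. Then $G_{cc}\ge0\ge G_{tt}$. The classical divergence form of the Hessian determinant gives
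$$G_{ct}^2\le G_{ct}^2-G_{cc}G_{tt}=\tfrac12\partial_t^2(G_c^2)+\tfrac12\partial_c^2(G_t^2)-\partial_c\partial_t(G_cG_t).$$
For a smooth, compactly supported $\varphi\ge0$, integration by parts yields
$$\int\varphi\,G_{ct}^2\le\int\big(\tfrac12G_c^2\varphi_{tt}+\tfrac12G_t^2\varphi_{cc}-G_cG_t\varphi_{ct}\big).$$
The right side stays bounded as the mollification is removed, because $g$ is locally Lipschitz. So the distributional derivative $\partial_tT_x$ lies in $L^2_{\mathrm{loc}}$.

It follows that $T_x$ has a representative that is locally absolutely continuous on almost every line in direction $t$. Its distributional derivative then agrees almost everywhere with the pointwise derivative of Step 1, and so is zero.

**Step 3: separation of variables.** Put $\tilde g=g+cq=\max_\ell\{f(\xi,\ell)-c\ell\}$. This function is continuous, and $\partial_c\tilde g=-T_x$. By Step 2, $\partial_t\partial_c\tilde g=0$ in distributions for every coordinate $t$. Hence $\tilde g(c,\xi)=g_1(c)+g_2(\xi)$. Since $f$ is concave and nondecreasing in $\ell$,
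$$f(\xi,\ell)=\inf_{c>0}\{\tilde g(c,\xi)+c\ell\}=\phi_x(\ell)+g_2(\xi)$$
for a concave function $\phi_x$. (A similar splitting of log-densities along Schur complements characterizes the Wishart distribution [9].) Wherever $f$ is differentiable, we obtain
$$x^\top\nabla f(L)\,x=\psi_x(x^\top L^{-1}x),\tag{5}$$
where $\psi_x(s)$ is the right derivative of $\phi_x$ at $1/s$. In particular, $\psi_x$ is monotone.

**Step 4: comparing directions.** Choose unit vectors $x_1,\dots,x_N$ whose outer products form a basis of the symmetric matrices. Here $N\ge3$. A generic unit vector $x_0$ satisfies $x_0x_0^\top=\sum_i\lambda_ix_ix_i^\top$ with every $\lambda_i\ne0$. The numbers $s_i=x_i^\top L^{-1}x_i$ are linear coordinates for $L^{-1}$, and (5) gives
$$\psi_{x_0}\Big(\sum_i\lambda_is_i\Big)=\sum_i\lambda_i\psi_{x_i}(s_i)\quad\text{almost everywhere.}$$
Applying $\partial_{s_1}\partial_{s_2}$ in distributions gives $\psi_{x_0}''=0$ on $(0,\infty)$, so $\psi_{x_0}'$ is a constant $\alpha$. Applying $\partial_{s_i}$ gives $\psi_{x_i}'=\alpha$ for each $i$.

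Thus $\nabla f(L)-\alpha L^{-1}$ equals a constant matrix $B$ almost everywhere. As $f$ is locally Lipschitz, $f(L)=\alpha\log\det L+\langle B,L\rangle+\beta$. Monotonicity gives $B\succeq0$, and (C2) gives $\mathrm{tr}\,B=0$. Hence $B=0$. Note also that (C3) forces $\alpha>0$. ∎

### A.5 Proof of Proposition 4.3

**Criteria of Definition 2.1.** Take $x,c,\xi_0,\ell_0,\Lambda$ from Proposition 4.1, and let $L_0$ have coordinates $(\xi_0,\ell_0)$. Let $p=r+1$, and let $A$ be the inclusion of $\mathbb R^r$ in $\mathbb R^r\oplus\mathbb R$. Complete $x$ to an orthonormal basis $x,z_2,\dots,z_r$ of $\mathbb R^r$. The agent has cost $c$, the experiment $x$, and the *short* experiments $\lambda z_2,\dots,\lambda z_r$, where $0<\lambda\le1$.

Put $M_0=L_0\oplus1$. The vector $\sqrt{\ell_0}\,x$ has unit length in the inner product given by $M_0^{-1}$. Extend it to an orthonormal basis for that inner product, and use this basis as coordinates. Then $M_0=I$, and $\ell_0$ samples of $x$ supply $e_1e_1^\top$.

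*The short experiments are unused.* Let $w$ be a best response to some $E\preceq2I$, and suppose that
$$E+R+e_1e_1^\top\succeq I/p.\tag{6}$$
Put $L=S_A(E+R)$. In this argument $C$ does not depend on $\lambda$. Halving $w$ and adding $\ell_0$ samples of $x$ leaves information at least $I/(2p)$. This deviation is not profitable, so $f_r(L)\ge c\|w\|_1/2-C$. Also $L\preceq C(1+\|w\|_1)I$.

By (C2), $\|w\|_1\le C$. By (C3), $L$ then lies in a fixed compact subset of $\mathbb S^r_{++}$, near which $f_r$ is Lipschitz. Dropping a small number $s$ of samples of a short experiment loses at most $C\lambda^2s$ and saves $cs$. Fix $\lambda$ with $C\lambda^2<c$. Then $R$ is a multiple of $e_1e_1^\top$.

*Proof of (R1).* We have $m_a\sigma_{aa}\le1$, so the hypothesis gives $m_a\le1$. The inverse of $E+R+e_1e_1^\top$ has all diagonal entries at most $1$, so (6) holds. Thus $E+R$ is diagonal. It is nonsingular, so each $m_a$ is positive and therefore equals $1$. Hence $E=E_0$ and $\xi=\xi_0$. Since $R\ne0$, the agent's optimum along $x$ is interior. So $\ell\in T_x(c,\xi_0)=\{\ell_0\}$, which means $R=e_1e_1^\top$.

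*Proof of (R2).* For $E$ near $E_0$, (6) holds, so only $x$ is sampled. The coordinate $\xi$ of the local information matrix is then that of $S_A(E+e_1e_1^\top)$. This is a smooth function $\xi(E)$ with $\xi(E_0)=\xi_0$. Without sampling, the precision $\ell$ is at most $\ell_0E_{11}$, which lies below the target. So every best response has $\ell\in T_x(c,\xi(E))$, and
$$\sigma_{11}=\ell_0/\ell=1-\langle H,E-E_0\rangle+o(\|E-E_0\|),\qquad\langle H,\Delta\rangle:=\Lambda\big(D\xi(E_0)[\Delta]\big)/\ell_0 .$$
By (1), adding $ANA^\top$ to $M_0$ adds $N$ to the local information matrix. Hence $H\ne0$ and $H_{11}=0$.

Let $z$ span the extra summand $\mathbb R$. It is orthogonal to $e_1$ in our coordinates. Adding $zz^\top$ to $M_0$ does not change the local information matrix, so $z^\top Hz=0$.

We are still free to rotate $e_2,\dots,e_p$. If $H$ were diagonal after every such rotation, it would be a multiple of $E_0$, and $z^\top Hz=0$ would force $H=0$. So some rotation gives a nonzero off-diagonal entry. After permuting $e_2,\dots,e_p$ and possibly negating $e_2$, we have $H_{2b}>0$ for some $b\ne2$.

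In the two remaining cases the agent has experiments $x,z$, and we write $\sigma_{xz}=x^\top(E+R)^{-1}z$.

**V-criterion.** Take $p=2$, $x=e_1$, $z=(e_1-e_2)/4$ and $c=17/32$. The marginal values of $x$ and $z$ are $(\sigma_{xx}^2+\sigma_{xz}^2)/2$ and $(\sigma_{zz}^2+\sigma_{xz}^2)/2$. The first-order condition for $x$ is
$$16\,\sigma_{11}^2+(\sigma_{11}-\sigma_{12})^2=17.\tag{7}$$
Assume the hypothesis of (R1). If $z$ were used, then $\sigma_{zz}\ge\sigma_{xx}$, and so $c\le\sigma_{zz}^2$ by Cauchy–Schwarz. But
$$4\sqrt{\sigma_{zz}}\le\sqrt{\sigma_{xx}}+\sqrt{\sigma_{22}}\le\sqrt{\sigma_{zz}}+1$$
gives $\sigma_{zz}\le1/9$, a contradiction. So $E+R$ is diagonal, $m_2=1$, and $x$ is used. Now (7) gives $\sigma_{11}=1$, which proves (R1).

For $E$ near $E_0$, the implicit function theorem gives a solution $R=we_1e_1^\top$ of (7) with $w$ near $1$. There the marginal value of $z$ is near $5/128<c$. This $R$ is therefore a best response, and it is unique by strict concavity. Linearizing (7) gives $\sigma_{11}=1-E_{12}/17+o(\|E-E_0\|)$. This is (R2) with $b=1$.

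**G-criterion.** Take $p=3$, $x=e_1$, $z=(e_2+e_3)/\sqrt2$ and $c=3/4$. For diagonal $E$ with $E_{11}=0$, put $\ell=S_z(E)$. The utility is
$$-1/\min\{w_x,\ \ell+w_z\}-c(w_x+w_z).$$
Under the hypothesis of (R1) we have $\sigma_{23}\le0$, so $\sigma_{zz}\le1$, that is, $\ell+w_z\ge1$. If $w_z>0$, optimality forces $w_x=\ell+w_z\ge1$. Lowering both sample sizes by a small $s$ then gains $2cs-s/w_x^2+o(s)>0$. So $w_z=0$, the matrix $E+R$ is diagonal, $E=E_0$, and $w_x=\min\{1,c^{-1/2}\}=1$. This proves (R1). The same computation with $\ell=1$ shows that $(1,0)$ is the only best response to $E_0$.

For $E$ near $E_0$, best responses are bounded. They also have $w_x$ bounded away from zero, since $\sigma_{11}\ge1/(E_{11}+w_x)$. By continuity they tend to $(1,0)$ as $E\to E_0$. The optimality conditions provide $\rho\in[0,1]$, with $\rho\in\{0,1\}$ unless $\sigma_{xx}=\sigma_{zz}$, such that
$$\rho\sigma_{xx}^2+(1-\rho)\sigma_{xz}^2=c,\qquad\rho\sigma_{xz}^2+(1-\rho)\sigma_{zz}^2\le c,$$
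with equality in the second relation if $w_z>0$. The first relation gives $\rho\to3/4$. Hence $w_z=0$ and $\sigma_{xx}=\sigma_{zz}$. Therefore
$$\sigma_{11}=\sigma_{zz}=1-z^\top(E-E_0)z+O(\|E-E_0\|^2).$$
This is (R2) with $H=zz^\top$ and $b=3$. ∎

### A.6 Proof of Proposition 4.4

Let $\delta\to0$ and put $\eta=\delta^6$. For each $\delta$, choose $\epsilon\le1$ so that Lemma B.2 holds with accuracy $\eta$ for all threshold agents of the construction. Decrease $\epsilon$ so that Lemma B.3 holds with accuracy $\eta$ for the relay, with the constant from Step 1 below. Over all sparse networks, only finitely many kinds of threshold agent occur, so one $\epsilon$ serves them all.

All estimates are uniform in $J$, in the $\epsilon$-equilibrium and in the block. They may depend on the relay. They may also depend on $\Gamma$, except in the sparse case.

Call a threshold agent *active* if she takes more than $\eta$ samples. Let $w^j_a$ be the sample size of the anchor at $e^j_a$. Put $\mu_j=\sum_sw_{j,s}=t_j/2$ and $y=e_2+\delta e_b$. Let $\Sigma=M^{-1}$ have diagonal blocks $\Sigma_j=(\sigma^j_{aa'})$.

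**Step 1: a priori bounds.** All thresholds are at least $1$, so each threshold agent takes at most $2$ samples. Write $M=B+F$, where $B$ is the block-diagonal part. Its blocks are
$$B_j=R_j+\sum_{a\ge2}w^j_ae_ae_a^\top+\mu_jyy^\top+\nu_je_1e_1^\top,\qquad\nu_j=\frac\delta h\sum_l\Gamma_{lj}\mu_l=O(\delta),\tag{8}$$
where $R_j$ is supplied by the relay. Also $F=\sum_jF_j$, where $F_j$ is the off-block part of the information supplied by $P_j$. We have $\|F\|=O(\sqrt\delta)$.

Suppose that relay $j$ takes $n_j$ samples. Her local information matrix satisfies $L\preceq C(1+n_j)I$. Her utility is at least $-C$, because she could sample each experiment once. By (C2), $n_j\le C$, and then $L\succeq I/C$ by (C3). Her span contains $e^j_1$, so $\sigma^j_{11}\le C$. The anchors give $\sigma^j_{aa}\le1+\eta$ for $a\ge2$. Hence
$$I/C\preceq\Sigma_j^{-1}\preceq B_j\preceq CI,$$
and the Neumann series gives
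$$\Sigma=B^{-1}-B^{-1}FB^{-1}+O(\|F\|^2).\tag{9}$$

**Step 2: the blocks decouple.** Put $\pi_{j,s}=v_{j,s}^\top\Sigma v_{j,s}$, and let $\bar\pi_j$ be its mean over $s$. Averaging over the signs removes exactly the off-block terms, so
$$\langle F_j,\Sigma\rangle=\sum_sw_{j,s}(\pi_{j,s}-\bar\pi_j).$$
For $j\in J$ we have $\bar\pi_j\le\tau_j+\eta$, and active agents have $\pi_{j,s}\ge\tau_j-\eta$. Thus $\langle F_j,\Sigma\rangle\ge-O(\eta)$. For $j\notin J$ we have $F_j=0$.

In the general case put $F'=F$. In the sparse case let $F'$ be an $F_j$ of largest norm, and note that the $F_j$ then occupy disjoint pairs of blocks. In both cases $F'$ has $O(1)$ nonzero entries, $\|F'\|\le\|F\|\le C\|F'\|$, and $\langle F',\Sigma\rangle\ge-O(\eta)$. Since $B$ is block diagonal,
$$\langle F',B^{-1}\rangle=0,\qquad\langle F',B^{-1}FB^{-1}\rangle=\langle F',B^{-1}F'B^{-1}\rangle\ge\|F'\|^2/C .$$
Pairing (9) with $F'$ gives $\|F\|^2\le O(\eta)+O(\|F\|^3)$. As $\|F\|\to0$, we conclude that $\|F\|=O(\delta^3)$.

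By (9), $\Sigma_j^{-1}=B_j+O(\eta)$, and the off-block entries of $\Sigma$ are $O(\delta^3)$. So for every $j\in[m]$ and every $s$,
$$\pi_{j,s}-\tau_j=\sigma^j_{22}-1+2\delta\sigma^j_{2b}+\delta^2\sigma^j_{bb}+\frac\delta h\sum_l\Gamma_{jl}(\sigma^l_{11}-1)+O(\delta^3).\tag{10}$$

**Step 3: every block is near the identity.** By (1), relay $j$ faces the same problem as a relay in $\mathbb R^p$ with outside information
$$E_j=\Sigma_j^{-1}-R_j=B_j-R_j+O(\eta),\qquad E_j\succeq0.$$
Let $(E,R)$ be any limit point of pairs $(E_j,R_j)$ as $\delta\to0$. By Lemma B.3, $R$ is a best response to $E$. By (8), $E=\mathrm{diag}(0,m_2,\dots,m_p)$, where $m_2=\lim(w^j_2+\mu_j)$ and $m_a=\lim w^j_a$ for $a\ge3$. In the limit, $E+R\succ0$ and $\sigma_{aa}\le1$ for $a\ge2$.

Suppose that $m_a>0$. Far enough along the sequence, either the anchor at $e^j_a$ is active, or $a=2$ and a member of $P_j$ is active. In both cases $\sigma^j_{aa}=1+O(\delta)$, using (10) in the second. So (R1) applies to every limit point, and uniformly
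$$E_j\to E_0,\qquad\Sigma_j\to I .$$
For small $\delta$ this has two consequences. First, the anchors with $a\ge3$ are active, so $\sigma^j_{aa}=1+O(\eta)$. Second, $w^j_2+\mu_j\to1$. So the anchor at $e^j_2$ or a member of $P_j$ is active, and $\sigma^j_{22}=1+O(\delta)$.

**Step 4: the response of the relay.** By Lemma B.3, $(E_j,R_j)$ is within $O(\eta)$ of an exact best-response pair, to which (R2) applies. So $R_j$ is a multiple of $e_1e_1^\top$ up to $O(\eta)$. By (8), the $(2,b)$ and $(b,2)$ entries of both $E_j$ and $\Sigma_j^{-1}$ are $\delta\mu_j+O(\eta)$, and their other off-diagonal entries are $O(\eta)$. It follows that
$$\sigma^j_{2b}=-\delta\mu_j+o(\delta),\qquad(\Sigma_j^{-1})_{aa}=1/\sigma^j_{aa}+O(\delta^2)\ \text{ for all }a.\tag{11}$$
We have $(E_j)_{aa}=(\Sigma_j^{-1})_{aa}+O(\eta)$ for $a\ge2$, and $(E_j)_{11}=O(\delta)$ by (8). With Step 3 this gives $E_j-E_0=O(\delta)$. So (R2) yields
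$$\sigma^j_{11}=1-\langle H,E_j-E_0\rangle+o(\delta).$$
In particular, $\sigma^l_{11}=1+O(\delta)$ in every block $l$. Then (10) becomes $\pi_{j,s}-\tau_j=\sigma^j_{22}-1+O(\delta^2)$. Since the anchor at $e^j_2$ or a member of $P_j$ is active, we obtain the sharper estimate $\sigma^j_{22}=1+O(\delta^2)$.

All entries of $E_j-E_0$ are now $O(\delta^2)$, except those at $(1,1)$, $(2,b)$ and $(b,2)$. Since $H_{11}=0$ and $H_{2b}=h$,
$$\sigma^j_{11}=1-h\delta t_j+o(\delta).\tag{12}$$

**Step 5: the network equations.** Substituting (11) and (12) into (10) gives
$$\pi_{j,s}-\tau_j=\sigma^j_{22}-1+\delta^2\big(1-t_j-(\Gamma t)_j\big)+o(\delta^2).$$
If a member of $P_j$ is active, the left side is at least $-\eta$ for that member. As $\sigma^j_{22}\le1+\eta$ and $(\Gamma t)_j\ge0$, we get $t_j\le1+o(1)$. If no member is active, then $t_j=O(\eta)$.

In both cases $\mu_j\le\frac12+o(1)$, so $w^j_2\ge\frac12-o(1)$. The anchor at $e^j_2$ is therefore active, and $\sigma^j_{22}=1+O(\eta)$. Hence
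$$\delta^{-2}(\pi_{j,s}-\tau_j)=1-t_j-(\Gamma t)_j+o(1).\tag{13}$$
For $j\in J$, the left side is at most $o(1)$, so $t_j\ge(1-(\Gamma t)_j)_+-o(1)$. If a member of $P_j$ is active, (13) gives $t_j\le1-(\Gamma t)_j+o(1)$. Otherwise $t_j=o(1)$. This proves (a).

For $j\notin J$ with $(\Gamma t)_j\ge1+\gamma$, (13) gives $\pi_{j,s}<\tau_j$ for all $s$. This proves (b).

**Step 6: total information.** The eigenvalues of $B^{-1}F$ are $O(\delta^3)$, so $\log\det M=\sum_j\log\det B_j+O(m\delta^3)$. The off-diagonal entries of $B_j$ are $O(\delta)$. By (11) and (12),
$$\log\det B_j=-\sum_a\log\sigma^j_{aa}+O(\delta^2)=h\delta t_j+o(\delta).$$
Summing over $j$ and fixing a sufficiently small $\delta$ proves (c). ∎

### A.7 Proof of Proposition 5.1

The feasible set of (2) contains the profile of stand-alone optimal designs, and it is compact by Lemma B.1. So $w_{\max}$ exists. The total information is strictly increasing in each $w_i$, so the only feasible $w\ge w_{\max}$ is $w_{\max}$ itself.

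Under the mechanism, raising a coordinate $w_i<w_{\max,i}$ to $w_{\max,i}$ strictly increases its owner's utility, whenever that utility is finite. Every equilibrium $w$ therefore satisfies $w\ge w_{\max}$. It also satisfies
$$u^{(k)}(w)\ge u^{(k)}(w_{\max,G_k},w_{G_k^c})\ge u^{(k)}(w_{\max})\ge v^{(k)}_*$$
for all $k$. Hence $w$ is feasible, and $w=w_{\max}$.

Conversely, a profitable deviation from $w_{\max}$ could be taken to dominate $w_{\max}$. It would then harm no other agent. This would give a feasible profile above $w_{\max}$ and different from it, which is impossible.

Finally, appending a newcomer's stand-alone optimal design to $w_{\max}$ gives a feasible profile for the enlarged program. ∎

## B Supporting Lemmas

**Lemma B.1.** *For every $C_0$, the set of profiles with $u^{(k)}(w)\ge-C_0$ for all $k$ is compact, and $M(w)\succ0$ on it.*

*Proof.* On this set, $c^{(k)}\|w_{G_k}\|_1\le f_{r_k}(C(1+\|w\|_1)I)+C_0$. Summing over $k$ and using (C2) bounds $w$. Then (C3) gives $M^{(k)}(w)\succeq I/C$ for all $k$. So $M(w)$ is nonsingular, and every $x_i^\top M(w)^{-1}x_i$ is bounded. The experiments span $\mathbb R^d$, so $M(w)\succeq I/C$. The utilities are continuous where $M\succ0$, so the set is closed. ∎

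**Lemma B.2.** *For $v\ne0$ and $\tau>0$, there is a cost at which the agent with design space $\{v\}$ has the unique best response $(1/\tau-S_v(E))_+$ to outside information $E$. For each $\eta>0$ there is $\epsilon>0$ such that, whenever she plays an $\epsilon$-best response $w$ and $M\succ0$,*
$$w\le1/\tau+\eta,\qquad v^\top M^{-1}v\le\tau+\eta,\qquad\text{and}\qquad v^\top M^{-1}v\ge\tau-\eta\ \text{ if }w>\eta .$$

*Proof.* Put $\ell=S_v(E)$, so that $1/(v^\top M^{-1}v)=\ell+w$. Her utility is $\phi(\ell+w)-cw$, where $\phi$ is strictly concave and increasing, and depends only on the criterion and $|v|$. Let $c>0$ be a supergradient of $\phi$ at $s^*=1/\tau$. Then $\chi(s)=\phi(s)-cs$ is concave with unique maximizer $s^*$, and she maximizes $\chi(\ell+w)$.

Let $w$ be an $\epsilon$-best response. If $\ell\le s^*$, then $\chi(\ell+w)\ge\chi(s^*)-\epsilon$. If $\ell>s^*$, concavity gives
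$$\chi(s^*)-\chi(s^*+w)\le\chi(\ell)-\chi(\ell+w)\le\epsilon.$$
In both cases $w-(s^*-\ell)_+\to0$ as $\epsilon\to0$, uniformly in $\ell$. The three bounds follow. ∎

**Lemma B.3.** *Fix an agent in $\mathbb R^p$ and a constant $C$. Let $\mathcal K$ be the set of pairs $(E,w)$ with $0\preceq E\preceq CI$, $\|w\|_1\le C$ and $E+R(w)\succeq I/C$. The pairs in which $w$ is a best response form a closed subset of $\mathcal K$. For each $\eta>0$ there is $\epsilon>0$ such that every pair of $\mathcal K$ in which $w$ is an $\epsilon$-best response lies within $\eta$ of this subset.*

*Proof.* Let $u(E,w)$ be her utility. As in A.1, her regret $\sup_{w'}u(E,w')-u(E,w)$ can be computed over $w'$ with positive entries. For each such $w'$, the matrix $E+R(w')$ is nonsingular throughout $\mathcal K$. The regret is thus a supremum of continuous functions on the compact set $\mathcal K$, and so is lower semicontinuous. Its zero set is closed, and it is bounded away from zero on the pairs at distance at least $\eta$ from that set. ∎

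We also use two published results. The first is usually stated for maximal monotone operators, and the form below follows by taking a maximal extension.

**Theorem B.4 (Mignot [13]).** *Let $\Psi$ be a monotone set-valued operator with nonempty values on an open subset of $\mathbb R^n$. At almost every point $z$, the set $\Psi(z)$ is a singleton $\{\psi\}$, and there is a matrix $D$ with*
$$\sup_{\psi'\in\Psi(z')}|\psi'-\psi-D(z'-z)|=o(|z'-z|).$$

A Pure-Circuit instance consists of nodes and gates. The nodes of a gate are distinct, and each node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ to the nodes, subject to these rules.

- A NOT gate (one input) or a NOR gate (two inputs) outputs $1$ if all its inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

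**Theorem B.5 (Deligkas, Fearnley, Hollender and Melissourgos [6, Corollary 2.3]).** *Solving Pure-Circuit with these gates is PPAD-complete, even when every node is the input of exactly one gate.*
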